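# Finding Similar Solutions: An Approximability Dichotomy for Constraint Languages with Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Eiter, Erdem, Erdogan and Fink studied how to compute $n$ solutions of an answer set program whose largest pairwise distance is as small as possible. Their NP-hardness proof uses programs for which one solution is already hard to find. We determine when similarity itself causes hardness.

We consider programs that encode constraint satisfaction problems over a fixed finite-domain language containing all constants. The number $n$ is fixed, and distance is weighted Hamming distance on designated output variables. If the language has a cyclic polymorphism and cannot define the addition of a nontrivial abelian group, the problem has a polynomial-time approximation scheme. For unit weights it can also be solved exactly in quasi-polynomial time. For every other such language, and every $n\ge2$, approximation within any constant factor is NP-hard.

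On the tractable side, we obtain exact polynomial-time algorithms for $n=2$, and for every fixed $n$ when the language has a near-unanimity or semilattice polymorphism. This includes Horn and 2-CNF formulas, and gives a P versus NP-hard dichotomy on the Boolean domain.

## 1 Introduction

A user who expects to revise a configuration or a plan may want several solutions that are close to one another. Eiter et al. (2013) formalized this task in Answer Set Programming (ASP) and gave general methods for it. Their complete methods either enumerate all solutions or solve $n$ copies of the program together with distance constraints. Their faster methods commit to a first solution and may then miss the optimum.

Suppose that single solutions are easy to compute. Are similar solutions then easy to compute as well? Three examples show what an answer has to explain.

**Horn and binary clauses.** Two most similar models of a Horn or 2-CNF formula can be found in polynomial time. However, finding the model closest to a given model of a Horn formula is NP-hard (Behrisch et al. 2019). So we cannot simply extend a closest pair one solution at a time.

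**Linear equations.** One solution is found by Gaussian elimination. Finding two most similar solutions is the minimum distance problem for linear codes, which is hard to approximate.

**Larger domains.** Over three or more values, a language can combine equations with other kinds of constraints. Some languages that simulate arbitrary linear equations turn out to be easy (Example 1).

We answer the question for all finite constraint languages with constants, for fixed $n$ and Hamming distance on output variables. Our contributions are the following.

- We identify the tractable languages, which we call *group-free Taylor* languages (Section 2).
- For these languages we give a deterministic $(1+\varepsilon)$-approximation in time $N^{O(\log(2/\varepsilon))}$, where $N$ is the input size. We also decide exactly whether there are $n$ solutions at pairwise distance at most $k$, in time $N^{O(\log 2k)}$ (Theorem 1).
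- For all other languages with constants, we show that every constant approximation factor is NP-hard (Theorem 2).
- For group-free Taylor languages, we give exact polynomial-time algorithms when $n=2$ or when there is a near-unanimity or semilattice polymorphism (Theorem 3).

The closest earlier result is the classification of Behrisch et al. (2019), which concerns two solutions over the Boolean domain. To our knowledge, no classification was known for larger domains or for three or more solutions. Section 6 discusses related work.

## 2 Constraint Languages in Answer Set Programming

**Programs.** Let $A$ be a finite set with $q\ge2$ elements. A *language* $\Gamma$ is a finite set of relations on $A$. Throughout, $\Gamma$ *contains the constants*, that is, the relation $\{a\}$ for each $a\in A$.

An instance of $\mathrm{CSP}(\Gamma)$ consists of variables and constraints, each of which requires a tuple of variables to lie in a relation of $\Gamma$. The corresponding *$\Gamma$-program* has a rule
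$$1\le\{\mathit{val}(v,a):a\in A\}^c\le1\ \leftarrow$$
for each variable $v$, and a rule
$$\leftarrow \mathit{val}(v_1,a_1),\dots,\mathit{val}(v_r,a_r)$$
for each combination of values that a constraint forbids. Its answer sets correspond to the satisfying assignments.

We say that $\Gamma$ *defines* a relation if it can be expressed using $\Gamma$, equality, conjunction and existential quantification.

**Polymorphisms.** A *polymorphism* is an operation on $A$ that, applied coordinatewise, preserves every relation of $\Gamma$. Because of the constants, every polymorphism $s$ is *idempotent*: $s(a,\dots,a)=a$. We use three kinds of operation.

- An operation of arity at least 2 is *cyclic* if rotating its arguments does not change its value.
- An operation of arity at least 3 is a *near-unanimity* operation if it returns $a$ whenever all but at most one of its arguments equal $a$.
- A *semilattice* operation $\wedge$ is binary, idempotent, commutative and associative. It orders $A$ by $a\le b\iff a\wedge b=a$.

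We call $\Gamma$ *Taylor* if it has a cyclic polymorphism. This agrees with the usual definition, and it holds whenever there is a near-unanimity or semilattice polymorphism. A Taylor language has cyclic polymorphisms of every prime arity greater than $q$ (Barto and Kozik 2012, Theorem 4.1). The problem $\mathrm{CSP}(\Gamma)$ is in P if $\Gamma$ is Taylor (Bulatov 2017; Zhuk 2020), and is NP-complete otherwise (Bulatov et al. 2005).

We call $\Gamma$ *group-free* if there is no abelian group $(B,+)$, with $B\subseteq A$ and $|B|\ge2$, such that $\Gamma$ defines $\{(a,b,c)\in B^3:a+b=c\}$.

**Example 1.** Let $A=\{0,1,2\}$, and put $\varphi(0)=\varphi(1)=0$ and $\varphi(2)=1$. Let $\Gamma$ consist of the constants and the relation $\varphi(a)+\varphi(b)+\varphi(c)\equiv0\pmod2$. This language simulates arbitrary linear equations modulo 2.

Every idempotent ternary operation that adds $\varphi$-values modulo 2 is a polymorphism. One such operation is symmetric and acts as the minimum on $\{0,1\}$, so $\Gamma$ is Taylor. Others show that $\{0,2\}$ and $\{1,2\}$ are not definable. A definable group would therefore contain 0 and 1. But an operation that acts as the minimum on these two elements is not a group homomorphism. Hence $\Gamma$ is group-free.

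## 3 Computational Problems

An input is a $\Gamma$-program, a set $V$ of *output variables*, and positive integer weights $w(v)$ for $v\in V$, written in binary. The other variables are *hidden*. A *solution* is the restriction of a satisfying assignment to $V$. Let $R\subseteq A^V$ be the set of solutions.

Write $D(x,y)=\{v\in V:x(v)\ne y(v)\}$ and $w(U)=\sum_{v\in U}w(v)$. The distance of a set $S$ of solutions is
$$\Delta(S)=\max_{x,y\in S}w(D(x,y)).$$
With unit weights, this is the maximum pairwise partial Hamming distance considered by Eiter et al. (2013). We study two of their problems.

> **$n$ $k$-similar solutions.** Given an input and an integer $k\ge1$, decide whether some set $S$ of $n$ solutions has $\Delta(S)\le k$.

> **$n$ most similar solutions.** Given an input, find a set $S$ of $n$ solutions that minimizes $\Delta(S)$, or report that $|R|<n$.

We write $\delta$ for the minimum, with $\delta=\infty$ if $|R|<n$. Except in Theorem 4, both $\Gamma$ and $n\ge2$ are fixed, and implicit constants depend on them.

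## 4 Complexity Results

Table 1 summarizes the results. All proofs are in Appendix A.

*Table 1. Finding $n$ most similar solutions, for languages with constants.*

| Language | $n=2$ | Fixed $n\ge3$ |
|---|---|---|
| Has a near-unanimity or semilattice polymorphism | polynomial time | polynomial time |
| Group-free Taylor | polynomial time | approximation scheme; exact in quasi-polynomial time for unit weights |
| Any other | NP-hard within every constant factor | NP-hard within every constant factor |

**Theorem 1.** *Let $\Gamma$ be a group-free Taylor language with constants, and fix $n\ge2$.*

1. *Given $0<\varepsilon\le1$, one can find $n$ solutions of distance at most $(1+\varepsilon)\delta$, or report that $|R|<n$, in deterministic time $N^{O(\log(2/\varepsilon))}$.*
2. *The problem $n$ $k$-similar solutions can be decided in deterministic time $N^{O(\log 2k)}$.*

The algorithm is described in Section 5. It accesses the program only through satisfiability tests.

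**Theorem 2.** *Let $\Gamma$ be a language with constants that is not Taylor or not group-free. For every fixed $n\ge2$ and $\gamma\ge1$, it is NP-hard to distinguish $\delta\le k$ from $\delta>\gamma k$, even with unit weights.*

The reductions use hidden variables. They start from $\mathrm{CSP}(\Gamma)$ and from the minimum distance problem for linear codes.

**Theorem 3.** *Let $\Gamma$ be a language with constants. The problem $n$ most similar solutions is solvable exactly in polynomial time in each of the following cases:*

1. *$n=2$ and $\Gamma$ is group-free Taylor;*
2. *$n$ is fixed and $\Gamma$ has a near-unanimity polymorphism;*
3. *$n$ is fixed and $\Gamma$ has a semilattice polymorphism.*

Consider a Boolean language with constants that is preserved by none of conjunction, disjunction and majority. By the classification of Post (1941), it is either not Taylor or defines addition modulo 2. Theorems 2 and 3 therefore give the following.

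**Corollary 1.** *Fix $n\ge2$ and a Boolean language $\Gamma$ with constants. Then $n$ most similar solutions is solvable in polynomial time if $\Gamma$ is Horn, dual Horn or 2-CNF, and is NP-hard otherwise.*

The exponent of the running time must depend on $n$, unless $\mathrm{FPT}=\mathrm{W}[1]$.

**Theorem 4.** *Let $\Gamma$ consist of the Boolean constants and the clauses $x\to y$ and $\neg x\vee\neg y$. For every constant $\gamma\ge1$, distinguishing $\delta\le k$ from $\delta>\gamma k$ is W[1]-hard with parameter $n$.*

**Discussion.** Assume $\mathrm P\ne\mathrm{NP}$. By Theorems 1 and 2, a language with constants that admits any constant-factor approximation for one $n\ge2$ admits an approximation scheme for every fixed $n$.

For unrestricted programs, Eiter et al. obtain the same complexity for similar and diverse solutions. This symmetry fails for restricted languages. Finding two most diverse models of a 2-CNF formula is NP-hard (Crescenzi and Rossi 2002), while any fixed number of most similar models can be found in polynomial time.

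## 5 Computing Similar Solutions

In this section $\Gamma$ is group-free Taylor.

A *subalgebra* of $A^V$ is a nonempty subset closed under all polymorphisms. If $R$ is nonempty, it is a subalgebra. For $X\subseteq A^V$, write $X_W$ for its projection to $W\subseteq V$, and $X_v$ for its set of values at $v$. The *support* of $X$ is $\{v:|X_v|\ge2\}$.

### 5.1 Tied Variables

A nonempty set $H\subseteq V$ is *tied* in $X$ if there is a nonconstant function $f:X\to\{0,1\}$ such that, for each single $u\in H$, the value $x(u)$ determines $f(x)$. Two elements with different values of $f$ then differ on all of $H$.

Heavy tied sets are the only obstacle to having many similar solutions.

**Proposition 1.** *Let $c(r)=2^{q^r}+r$. Let $X$ be a subalgebra of $A^V$ in which every tied set has weight at most $\tau$. For every $r\ge1$, the set $X$ contains $\min(r,|X|)$ elements whose support has weight at most $c(r)\tau$.*

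This fails for linear codes, which can have large minimum distance and only singleton tied sets. For our languages, it implies that few solutions fit on a set of variables whose weight is comparable to the optimum.

**Proposition 2.** *For every $C\ge1$ there is an integer $K(C)$, depending only on $C$, $q$ and $n$, with the following property. If $\delta<\infty$, every subset of $R$ whose support has weight at most $C\delta$ has at most $K(C)$ elements.*

### 5.2 Forced Differences

We search among tuples $\bar x=(x_1,\dots,x_n)\in R^n$. The *column* of $\bar x$ at $v$ is $\bar x(v)=(x_1(v),\dots,x_n(v))$. For a pair $e=\{i,j\}$ of distinct indices, put $D_e(\bar x)=D(x_i,x_j)$.

Let $T$ be a subalgebra of $R^n$, and let $T_v$ be its set of columns at $v$. Define
$$
\begin{aligned}
Z_e&=\bigcap_{\bar x\in T}D_e(\bar x),\\
S_e(v,u)&=\{\bar x(v):\bar x\in T,\ u\notin D_e(\bar x)\}\qquad(u\notin Z_e),\\
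J_e(v)&=\{u\notin Z_e:S_e(v,u)\ne T_v\}.
\end{aligned}
$$
Thus $Z_e$ contains the differences that $T$ already forces. The set $J_e(v)$ contains the further differences that some choice of a column at $v$ would force. Each $S_e(v,u)$ is a subalgebra of $A^n$.

Put $K=K(5)$, and fix constants $\rho\ge\max\{c(K+1),2^K\}$ and $h\ge n^2$. The next proposition says that if no single column forces much, then almost all unforced differences can be avoided at once.

**Proposition 3.** *Suppose that $\delta<\infty$, and that $w(Z_e)\le\delta$ and $w(J_e(v))\le4\delta/\rho$ for all $e$ and $v$. Then $T$ contains a tuple $\bar g$ such that, for every $e$, the set $D_e(\bar g)$ is covered by $Z_e$ and at most $2^K$ of the sets $J_e(v)$. If $\Gamma$ has a semilattice polymorphism, the least tuple of $T$ has this property.*

### 5.3 The Search

**Algorithm 1.** The parameters are $k\ge1$ and $0<\varepsilon\le1$.

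Consider every way of prescribing columns on at most $h$ variables so that each two indices $i\ne j$ receive different values somewhere. For each, create a *start node* $T$ consisting of the tuples of $R^n$ with those columns. Process every node $T$ as follows.

1. Discard $T$ if it is empty or if $w(Z_e)>k$ for some $e$. Otherwise define the *slacks* $\sigma_e=(1+\varepsilon)k-w(Z_e)$.

2. Suppose that $w(J_e(v))>\sigma_e/\rho$ for some $e$ and $v$. Choose $S\subsetneq T_v$ to maximize the weight of
$$H=\{u\in J_e(v):S_e(v,u)=S\}.$$
Create one *free* child $\{\bar x\in T:\bar x(v)\in S\}$. For each $\pi\in T_v\setminus S$, create a *costly* child $\{\bar x\in T:\bar x(v)=\pi\}$.

3. Otherwise, call $T$ *stable*. Try every family $(U_e)_e$ in which $U_e$ is the union of $Z_e$ and at most $2^K$ sets $J_e(v)$. If some $\bar x\in T$ has $D_e(\bar x)\subseteq U_e$ for all $e$, output one such tuple.

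Each costly step uses up a constant fraction of one slack, so a branch has few costly steps. When $\delta\le k\le2\delta$, Proposition 3 shows that the branch containing an optimal tuple produces an output.

## 6 Related Work

**Related work in propositional logic.** Bailleux and Marquis (1999) study models close to a given partial interpretation. Behrisch et al. (2019) classify the minimum distance between two models for all Boolean languages. They need neither constants nor hidden variables, so our results do not subsume theirs. Their polynomial cases are Horn, dual Horn and 2-CNF. Theorem 3 extends these cases to every fixed $n$.

**Related work in constraint programming.** Hebrard et al. (2005) formulate similarity and diversity problems for constraint networks. Much of the theory concerns diversity, including Boolean classification (Crescenzi and Rossi 2002), parameterized algorithms (Baste et al. 2022) and exponential-time algorithms (Austrin et al. 2024). Engelhardt and Büsing (2026) survey this area.

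**Related work in algebra and algorithms.** Our main tools are the absorption theory and cyclic operations of Barto and Kozik (2012). The induction in Lemma 4 alternates between absorbing subalgebras and congruence classes, as in Zhuk (2020). Lemma 2 is a term-condition argument of the kind used by Hobby and McKenzie (1988). Forney (1992) observed that noncommutativity limits the distance of group codes. The count of free and costly branches follows a familiar pattern, found for example in Fredman and Khachiyan (1996).

## 7 Conclusion

For finite languages with constants, we have classified the approximability of finding a fixed number of most similar solutions. There are exactly two sources of inapproximability: hardness of finding one solution, and a definable abelian group.

We have not shown that the exact problem is polynomial for every group-free Taylor language when $n\ge3$. For unit weights it is not NP-hard unless NP has quasi-polynomial algorithms. Languages without constants remain to be classified. The exponents in our algorithms are very large, and we make no claim of practical efficiency.

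## Appendix A. Proofs of Theorems

### A.1 Tools

Write $\mathrm{Sg}(X)$ for the subalgebra generated by $X$. The *fiber* of a subalgebra $X$ over $U\subseteq V$ through $x\in X$ is the set of elements of $X$ that agree with $x$ outside $U$. By idempotence, fibers are subalgebras, and $\mathrm{Sg}(X)$ has the same support as $X$.

A subalgebra $I$ *absorbs* an algebra $X$ if some term operation returns an element of $I$ whenever all but at most one of its arguments lie in $I$. Absorption is transitive, and is preserved by images and preimages under surjective homomorphisms (Barto and Kozik 2012, Proposition 2.4 and Lemma 2.5). An algebra is *absorption-free* if no proper subalgebra absorbs it. Quotients of such an algebra are also absorption-free.

We use the following published results. In (T2)–(T4), $X$ is a finite idempotent algebra with a cyclic term operation.

**(T1)** $\Gamma$ defines a nonempty relation if and only if all polymorphisms preserve it (Geiger 1968).

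**(T2)** Let $X$ be absorption-free, and let $\alpha,\beta$ be homomorphisms defined on $X$. Suppose that every function on $X$ that factors through both $\alpha$ and $\beta$ is constant. Then $(\alpha,\beta)$ maps $X$ onto $\alpha(X)\times\beta(X)$. This is the Absorption Theorem (Barto and Kozik 2012, Theorem 2.3), since the hypothesis says that the image is linked.

**(T3)** If $X$ is absorption-free, it has a term operation $s$ with the following property. For every position and all $a,b\in X$, some tuple with $a$ in that position is mapped by $s$ to $b$ (Barto and Kozik 2012, Proposition 2.7).

**(T4)** Call $X$ *abelian* if $s(x,\bar c)=s(x,\bar d)$ implies $s(y,\bar c)=s(y,\bar d)$, for all term operations $s$ and all arguments from $X$. If $X$ is abelian, it is polynomially equivalent to a module (Hobby and McKenzie 1988; Barto et al. 2015).

**(T5)** Fix a prime $p$ and a constant $\gamma$. Given a linear code over $\mathbb F_p$ and an integer $d$, it is NP-hard to distinguish minimum distance at most $d$ from minimum distance greater than $\gamma d$ (Cheng and Wan 2012; Austrin and Khot 2014).

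**Lemma 1.** *Let $s$ be an idempotent operation on a set $X$, and let $f$ be a function on $X$ with $f(a)\ne f(b)$. For some position of $z$, the map*
$$p(z)=s(b,\dots,b,z,a,\dots,a)$$
*satisfies $f(p(a))\ne f(p(b))$. If $s$ is cyclic, the same can be achieved with $z$ in any prescribed position and the other arguments in $\{a,b\}$.*

*Proof.* Change the arguments of $s(a,\dots,a)$ to $b$ one at a time. Some change alters the value of $f$. If $s$ is cyclic, rotate that position to the prescribed one. ∎

**Lemma 2.** *Let $\Gamma$ be group-free Taylor, and let $X$ be a subalgebra of $A^V$. Let $D$ be inclusion-minimal among the nonempty sets $D(x,y)$ with $x,y\in X$. Then $D$ is tied in $X$, by a function $f$ that separates some pair $x,y$ with $D(x,y)=D$.*

*Proof.* By minimality, two distinct elements of any fiber over $D$ differ on all of $D$. Take such a fiber $F$ with $|F|\ge2$. For $u\in D$, it is isomorphic to $F_u\subseteq A$.

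Suppose that $F_u$ is abelian. By (T4) and idempotence, all polymorphisms act on $F_u$ as homomorphisms of one abelian group. By (T1), $\Gamma$ defines the addition of that group, a contradiction.

So there are a polymorphism $s$, elements $x,y\in F$ and tuples $\bar c,\bar d$ over $F$ with
$$s(x,\bar c)=s(x,\bar d),\qquad s(y,\bar c)\ne s(y,\bar d).$$
For $z\in X$, let $f(z)$ be the truth value of $s(z,\bar c)=s(z,\bar d)$. The two sides agree outside $D$. Hence, for any $u\in D$, they are equal exactly when they agree at $u$, and this depends only on $z(u)$. Finally, $f(x)\ne f(y)$, so $x\ne y$ and $D(x,y)=D$. ∎

**Lemma 3.** *If $I$ absorbs a subalgebra $X$ of $A^V$, then every set tied in $I$ is tied in $X$.*

*Proof.* Let $f$ tie $H$ in $I$, and choose $a,b\in I$ with $f(a)\ne f(b)$. Apply Lemma 1 to an operation witnessing the absorption. The resulting map $p$ sends $X$ into $I$ and acts coordinatewise. So $f\circ p$ ties $H$ in $X$. ∎

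### A.2 The Theorems

**Proof of Theorem 1.** We analyze Algorithm 1.

*Implementation.* A node is described by $n$ copies of the instance, together with constraints that place columns in subalgebras of $A^n$. Adding these finitely many relations and equality to $\Gamma$ preserves all polymorphisms. The enlarged language therefore has a polynomial-time CSP. Polynomially many satisfiability tests compute $T_v$, $Z_e$, $S_e(v,u)$ and $J_e(v)$, and carry out Step 3. Witnesses are found by fixing values one at a time.

*Soundness.* The entries of an output tuple are distinct, because of the columns prescribed at its start node. At a stable node,
$$w(U_e)\le w(Z_e)+2^K\sigma_e/\rho\le(1+\varepsilon)k.$$
So every output has distance at most $(1+\varepsilon)k$.

*Running time.* Every step shrinks some $T_v$, so the depth is at most $|V|q^n$.

Put $Q=2^{q^n}$. In Step 2 there are at most $Q$ choices of $S$, so $w(H)>\sigma_e/(\rho Q)$. A tuple whose column at $v$ lies outside $S$ has $H\subseteq D_e(\bar x)$. Thus, in a costly child, all of $H$ joins $Z_e$, and $\sigma_e$ is multiplied by at most $1-1/(\rho Q)$.

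Slacks never increase. At nodes that are not discarded, they lie between $\varepsilon k$ and $2k$. A branch therefore has at most $n^2\rho Q\ln(2/\varepsilon)+1$ costly steps. A node is determined by its start node, its depth, and the positions and columns of its costly steps. Hence there are $N^{O(\log(2/\varepsilon))}$ nodes.

*Completeness.* Suppose that $\delta\le k\le2\delta$. An optimal tuple lies in some start node, since $n^2$ columns suffice to separate its entries. The children of a node partition it. A node containing the optimal tuple has $w(Z_e)\le\delta$ for all $e$, so it is not discarded.

The branch of the optimal tuple thus ends at a stable node. There $w(J_e(v))\le\sigma_e/\rho\le4\delta/\rho$. By Proposition 3, Step 3 produces an output.

*Part 1.* Run the algorithm for all $k=(1+\varepsilon)^j\le2w(V)$ with $j\ge0$, and return the best output. There are $O(N/\varepsilon)$ runs. If $\delta<\infty$, one of them has $\delta\le k\le(1+\varepsilon)\delta$ and gives distance at most $(1+3\varepsilon)\delta$. If $\delta=\infty$, there is no output. Replacing $\varepsilon$ by $\varepsilon/3$ proves the claim.

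*Part 2.* Run the algorithm with each of the bounds $1,\dots,k$ and with $\varepsilon=1/(2k)$. Distances are integers, so every output has distance at most $k$. If $\delta\le k$, the run with bound $\delta$ produces an output. ∎

**Proof of Theorem 2.** Suppose first that $\Gamma$ is not Taylor. Take an instance of $\mathrm{CSP}(\Gamma)$, hide all its variables, and add $n$ unconstrained output variables. Then $\delta\le n$ if the instance is satisfiable, and $\delta=\infty$ otherwise.

Now suppose that $\Gamma$ defines the addition of a nontrivial abelian group $B$. For a prime $p$ dividing $|B|$, the subgroup $\{b:pb=0\}$ is nontrivial and definable. So we may assume that $B$ is a vector space over $\mathbb F_p$. Choose $j\ge0$ with $|B|^j<n\le|B|^{j+1}$.

Take a code of length $m$ over $\mathbb F_p$, with parity-check matrix $M$ and minimum distance $d^*$. Use output variables $x\in B^m$ subject to $Mx=0$, and $j$ further output variables ranging freely over $B$. Express the equations by chains of additions with hidden variables, and substitute the definition of addition. Equalities in that definition can be removed by identifying variables. This never identifies two of its three free variables, since no two coordinates of the addition relation are always equal.

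In a basis of $B$, a solution of $Mx=0$ is a tuple of codewords. Distinct such solutions therefore differ in at least $d^*$ positions. Any $n$ solutions include two with different $x$-parts, so $\delta\ge d^*$.

Conversely, let $c$ be a codeword of weight $d^*$. Combine the vectors $(c_1b,\dots,c_mb)$, for $b\in B$, with all values of the $j$ further variables. This gives at least $n$ solutions, so $\delta\le d^*+j\le(j+1)d^*$. Apply (T5) with the factor $\gamma(j+1)$. ∎

**Proof of Theorem 3.** We first check that the languages in cases 2 and 3 are group-free. A polymorphism acts on a definable group as a homomorphism. A near-unanimity homomorphism vanishes on all tuples with one nonzero entry, and hence everywhere. A commutative idempotent binary homomorphism has the form $\lambda x+\lambda y$ with $2\lambda=1$. The identity $x\wedge(x\wedge0)=x\wedge0$ then gives $\lambda^2=0$. Both are impossible on a nontrivial group.

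All the algorithms below output only tuples of distinct solutions, and return the best one. So we may assume $\delta<\infty$.

In cases 1 and 2, we test each start node of Algorithm 1 for a tuple with $D_e(\bar x)=Z_e$ for all $e$. It suffices to show that, for a suitable constant $h$, some optimal tuple passes this test.

*Case 1.* The difference set $D$ of a closest pair is inclusion-minimal. Take $f,x,y$ from Lemma 2, and take $v\in D$. Every pair with column $(x(v),y(v))$ at $v$ is separated by $f$, and so differs on all of $D$. The start node with this column has $Z_{\{1,2\}}=D$.

*Case 2.* Let $s$ be a near-unanimity polymorphism and let $\bar x$ be optimal. The support $U$ of its entries has weight at most $n\delta$. By Proposition 2, the fiber $F$ of $R$ over $U$ containing these entries has at most $K(n)$ elements. Choose a set $W$ of at most $K(n)^2$ variables that separates all elements of $F$. Let $T$ be the start node with the columns of $\bar x$ on $W$.

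Suppose that $\bar y\in T$ and $y_i(u)=y_j(u)$. By near-unanimity, each map
$$p(z)=s(x_j,\dots,x_j,z,x_i,\dots,x_i)$$
sends $R$ into $F$. The elements $p(x_i)$ and $p(y_i)$ agree on $W$, so they are equal. Likewise $p(x_j)=p(y_j)$. Thus $p(x_i)$ and $p(x_j)$ agree at $u$ for every such $p$. By Lemma 1, $x_i(u)=x_j(u)$. Hence $Z_e=D_e(\bar x)$ for all $e$.

*Case 3.* Order tuples coordinatewise. We show that an optimal tuple is the least tuple of some stable node.

Take an optimal tuple $\bar x$, and a set $W_0$ of at most $n^2$ variables separating its entries. Let $\bar g^0$ be the least tuple of $R^n$ with the same columns on $W_0$. We build an increasing chain below $\bar x$.

Suppose that $g^l_i(u)\ne g^l_j(u)$ for some $u,i,j$ with $x_i(u)=x_j(u)$. Name the indices so that $g^l_i(u)\not\le g^l_j(u)$. Put $(u_l,i_l,j_l)=(u,i,j)$ and $a_l=g^l_i(u)$. Let $\bar g^{l+1}$ be the least $\bar y\in R^n$ with $\bar y\ge\bar g^l$ and $y_j(u)\ge a_l$. The tuple $\bar x$ satisfies these conditions, so $\bar g^l<\bar g^{l+1}\le\bar x$.

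The chain ends at a tuple $\bar x^*$ that has every agreement of $\bar x$ and the same columns on $W_0$. So $\bar x^*$ is optimal. The support $U$ of its entries has weight at most $n\delta$.

Choose an integer $M$ with $2^M>K(n+1)$. Call $\bar y\in R^n$ a *rival* if $\bar g^0\le\bar y<\bar x^*$ and the part of its support outside $U$ has weight at most $\delta/M$. Its *index* is the largest $l$ with $\bar g^l\le\bar y$. A rival of index $l$ satisfies
$$y_{i_l}(u_l)\ge a_l,\qquad y_{j_l}(u_l)\not\ge a_l.\tag{1}$$

Start with $W=W_0$. While some rival agrees with $\bar x^*$ on $W$, choose one of largest index $l$, call it $\bar y^l$, and add $u_l$ to $W$. By (1), this excludes every rival of index $l$, so the chosen indices strictly decrease.

For distinct chosen indices $l$ and $m$,
$$y^m_{i_l}(u_l)\ge a_l,\qquad y^m_{j_l}(u_l)\ge a_l.\tag{2}$$
Indeed, if $m>l$ then $\bar y^m\ge\bar g^{l+1}$. If $m<l$ then $\bar y^m$ agrees with $\bar x^*$ at $u_l$.

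Suppose that the loop runs $n^2M$ times. Then $M$ chosen indices share the same pair $(i_l,j_l)=(i,j)$. For each of them select $y^l_i$ or $y^l_j$, and take the meet of the selections. By (1) and (2), this meet is at least $a_l$ at $u_l$ exactly when $y^l_i$ was selected. We obtain $2^M$ distinct solutions whose support has weight at most $(n+1)\delta$. This contradicts Proposition 2. So the loop ends with $|W|\le n^2(M+1)$.

Run Algorithm 1 with $\varepsilon=1$, $h=n^2(M+1)$, and $\rho$ enlarged to at least $4n^22^KM$. Let $k$ range over the powers of two up to $2w(V)$. At each stable node, output the least tuple, which is found by taking the meet of the attainable values in each position. This takes polynomial time.

Consider a run with $\delta\le k\le2\delta$. Follow $\bar x^*$ from the start node with its columns on $W$ to a stable node, and let $\bar g$ be the least tuple there. Then $\bar g^0\le\bar g\le\bar x^*$, and every $Z_e$ lies in $U$. By Proposition 3, the support of $\bar g$ outside $U$ has weight at most $n^22^K\cdot4\delta/\rho\le\delta/M$. Since $\bar g$ agrees with $\bar x^*$ on $W$, it is not a rival. Therefore $\bar g=\bar x^*$. ∎

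**Proof of Theorem 4.** We reduce from the W[1]-hard problem of finding an independent set of size $k$. For each vertex $u$, use output variables $z_u$ of weight 1 and $y_u$ of weight $\lfloor\gamma k\rfloor+1$, with the clause $z_u\to y_u$. For each edge $uv$, add $\neg y_u\vee\neg y_v$. Put $n=2^k$.

An independent set of size $k$ gives $n$ solutions with the same $y$-part and distance $k$. If there is no such set, each $y$-part extends to fewer than $n$ solutions. Any $n$ solutions then include two with different $y$-parts, so $\delta>\gamma k$. ∎

### A.3 The Propositions

**Proof of Proposition 1.** Let $I$ be a minimal absorbing subalgebra of $X$. It is absorption-free. By Lemma 3, its tied sets have weight at most $\tau$.

For $W\subseteq V$, let $L(W)$ be the set of $u\in V$ for which the map $x\mapsto(x|_W,x(u))$ from $I$ to $I_W\times I_u$ is not onto. Then $L(\emptyset)=\emptyset$, and $L(W)$ grows with $W$.

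A set tied in $I$ that meets $W$ is contained in $L(W)$. Indeed, if its function separates $x$ and $y$, then $(x|_W,y(u))$ is not attained for any $u$ in the set.

Let $u\in L(W)$. By (T2), there is a nonempty proper subset $S\subset I_W$ such that $x(u)$ determines whether $x|_W\in S$. The variables $u$ that share the same $S$ form a tied set. Therefore
$$w(L(W))\le2^{q^{|W|}}\tau.\tag{3}$$

We try to choose variables $v_1,\dots,v_r$. Write $W_i=\{v_1,\dots,v_i\}$ and $L_i=L(W_i)$. At step $i$, stop if the support of $I$ lies in $L_{i-1}$. Otherwise apply Lemma 2 to the projection of $I$ to $V\setminus L_{i-1}$. This gives a set $D\subseteq V\setminus L_{i-1}$ that is tied in $I$, and elements $x^i,y^i\in I$ with
$$D\subseteq D(x^i,y^i)\subseteq L_{i-1}\cup D.$$
Choose $v_i\in D$. Then
$$v_i\notin L_{i-1},\qquad v_i\in D(x^i,y^i)\subseteq L_i,\qquad I_{W_i}=I_{v_1}\times\dots\times I_{v_i}.\tag{4}$$

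*Case 1: all $r$ steps succeed.* We transform the pairs $(x^i,y^i)$ so that they share an endpoint. Let $s$ be the operation given by (T3) for $I$. Let $t$ be a cyclic polymorphism of arity $\ell\ge r$.

For each $i\le r$, apply Lemma 1 twice in $I_{v_i}$. First, choose a position of $s$ and values for its other arguments that send $x^i(v_i)$ and $y^i(v_i)$ to distinct values $a_i$ and $b_i$. Second, choose $m_{ij}\in I_{v_i}$, for $j\le\ell$ with $j\ne i$, such that
$$t(m_{i1},\dots,a_i,\dots,m_{i\ell})\ne t(m_{i1},\dots,b_i,\dots,m_{i\ell}),\tag{5}$$
where $a_i$ and $b_i$ occupy position $i$.

Keep the position of $s$ chosen for $i$. For each $l\le r$ with $l\ne i$, (T3) gives values in $I_{v_l}$ for the other arguments that send $x^i(v_l)$ to $m_{li}$. By (4), these choices at $v_1,\dots,v_r$ are realized simultaneously by elements of $I$. Fixing those elements as the other arguments of $s$ gives a coordinatewise map $p_i:I\to I$ with
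$$p_i(x^i)(v_i)=a_i,\qquad p_i(y^i)(v_i)=b_i,\qquad p_i(x^i)(v_l)=m_{li}\quad(l\ne i).$$
For $r<j\le\ell$, choose $d_j\in I$ with $d_j(v_l)=m_{lj}$ for all $l\le r$. Put
$$z=t\bigl(p_1(x^1),\dots,p_r(x^r),d_{r+1},\dots,d_\ell\bigr).$$
Define $z^i$ by replacing $x^i$ with $y^i$ in this expression. By (4) and (5), $v_i\in D(z,z^i)\subseteq L_i$.

If $i<l$, then $v_l\notin L_i$, so $z^i(v_l)=z(v_l)\ne z^l(v_l)$. Thus $z^1,\dots,z^r$ are distinct. Their support lies in $L_r$, and (3) gives the required bound.

*Case 2: the process stops.* Then the support of $I$ lies in a set $U$ of weight at most $2^{q^r}\tau$. Fix $x\in I$. For $U'\supseteq U$, let $F(U')$ be the fiber of $X$ over $U'$ through $x$. It is the preimage of the projection of $I$ to $V\setminus U'$, so it absorbs $X$.

If $F(U)\ne X$, choose an inclusion-minimal $D\subseteq V\setminus U$ with $F(U\cup D)\ne F(U)$. Every element of $F(U\cup D)\setminus F(U)$ differs from $x$ on all of $D$. Hence membership in $F(U)$ ties $D$ in $F(U\cup D)$. By Lemma 3, $w(D)\le\tau$.

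Replace $U$ by $U\cup D$ and repeat. Each round enlarges the fiber, so after fewer than $r$ rounds it has at least $\min(r,|X|)$ elements. Its support has weight at most $c(r)\tau$. ∎

**Proof of Proposition 2.** Generating a subalgebra does not change the support. So let $X\subseteq R$ be a subalgebra whose support has weight at most $C\delta$. Put
$$\Phi(X)=\sum_{u\in V}w(u)(|X_u|-1)\le qC\delta.$$

Suppose that $|X|\ge n$. Any $n$ solutions have support of weight at least $\delta$. By Proposition 1, some set $H$ of weight at least $\delta/c(n)$ is tied in $X$, say by $f$.

Split $X$ by the value at one variable of $H$. This gives at most $q$ subalgebras, and $f$ is constant on each. Every part therefore loses a value at every $u\in H$, so its potential is at most $\Phi(X)-\delta/c(n)$.

Repeat until all parts have fewer than $n$ elements. The depth is at most $qC\,c(n)$, so $|X|\le n\,q^{qC\,c(n)}$. ∎

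For Proposition 3 we need one more lemma. Let $Y$ be a finite algebra whose only basic operation $t$ is idempotent and cyclic. An *ideal* of a subalgebra $B$ is a nonempty set $E\subseteq B$ with $t(E,B,\dots,B)\subseteq E$. By cyclicity, the same inclusion holds with $E$ in any position. In particular, $E$ absorbs $B$.

**Lemma 4.** *There is $g\in Y$ such that, for every homomorphism $\alpha$ defined on $Y$, the element $g$ belongs to every ideal of the class $B=\{y:\alpha(y)=\alpha(g)\}$.*

*Proof.* We use induction on $|Y|$. The case $|Y|=1$ is trivial.

If $Y$ has a proper absorbing subalgebra, let $Y'$ be one. Otherwise let $Y'$ be a class of a maximal proper congruence $\kappa$. Take $g\in Y'$ from the induction hypothesis.

Let $\alpha$ be a homomorphism and let $E$ be an ideal of the corresponding class $B$. It suffices to show that $E$ meets $Y'$. Then $E\cap Y'$ is an ideal of $B\cap Y'$, and so contains $g$.

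Suppose that $Y'$ absorbs $Y$ by a term $s$. Substitute an element of $E$ for one variable that occurs in $s$, and $g$ for all other variables. The value lies in $Y'$ by absorption. It lies in $E$ because $s$ is built from $t$.

Suppose instead that $Y$ is absorption-free. If $\ker\alpha\subseteq\kappa$, then $E\subseteq B\subseteq Y'$. Otherwise, by maximality, the join of $\ker\alpha$ and $\kappa$ is the full relation. By (T2), $B$ meets every class of $\kappa$. The image of $E$ is then an ideal of $Y/\kappa$. This quotient is absorption-free, so the image is all of it. Hence $E$ meets $Y'$. ∎

**Proof of Proposition 3.** Let $t$ be a cyclic polymorphism, of arity $\ell$. If $\Gamma$ has a semilattice polymorphism, take $t=\wedge$.

*Step 1: an algebra of subalgebras.* Consider the pairs $(\bar x,(F_e)_e)$, where $\bar x\in T$ and each $F_{\{i,j\}}$ is a subalgebra of $R$ containing $x_i$ and $x_j$. Let $t$ act on the tuples as usual, and on subalgebras by
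$$(F^1,\dots,F^\ell)\mapsto\mathrm{Sg}\{t(z_1,\dots,z_\ell):z_m\in F^m\}.$$
This operation is idempotent and cyclic. Let $Y$ be the algebra generated under it by the elements
$$[\bar x]=\bigl(\bar x,(\mathrm{Sg}\{x_i,x_j\})_{\{i,j\}}\bigr),\qquad\bar x\in T.$$
Let $g=(\bar g,(G_e)_e)$ be given by Lemma 4.

If $t=\wedge$, the elements of $Y$ whose tuple is the least tuple of $T$ form an ideal of $Y$. Taking $\alpha$ constant shows that $\bar g$ is that least tuple.

*Step 2: if $\{u,v\}$ is tied in $G_e$, then $u\in Z_e\cup J_e(v)$.* Fix $e=\{i,j\}$, a variable $v$, and $u\notin Z_e\cup J_e(v)$. We allow $u=v$.

Call a subset of $R$ *connected* if any two of its elements are joined by a path inside it whose consecutive elements agree at $u$ or at $v$. A subalgebra is connected exactly when $\{u,v\}$ is not tied in it. Let $E$ be the set of elements of $Y$ whose component $F_e$ is connected. We must show that $g\in E$.

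Let $\alpha$ send an element of $Y$ to the projection $(F_e)_v$. This is a homomorphism, since projection commutes with $t$ and with $\mathrm{Sg}$. Let $B$ be the class of $g$ under $\alpha$. We verify three properties.

(a) *$E$ is closed under $t$.* The image of a product of connected sets under a polymorphism is connected, because we can move one argument at a time. If $F$ is connected, then $\mathrm{Sg}(F)$ is the union of the connected sets $s(F,\dots,F)$ over all polymorphisms $s$. Each of these contains $F$, so $\mathrm{Sg}(F)$ is connected.

(b) *$E$ meets $B$.* Let $\bar x\in T$. Since $S_e(v,u)=T_v$, some $\bar y\in T$ has $\bar y(v)=\bar x(v)$ and $y_i(u)=y_j(u)$. The set $\{y_i,y_j\}$ is connected, so $[\bar y]\in E$. Also $\alpha([\bar y])=\alpha([\bar x])$. The elements $[\bar x]$ generate $Y$, so (a) gives $\alpha(E)=\alpha(Y)$.

(c) *$E\cap B$ is an ideal of $B$.* Take $\ell$ elements of $B$, the first of which lies in $E$. Their $e$-components $F^1,\dots,F^\ell$ have a common projection $P$ at $v$. The $e$-component $F$ of their product also has projection $P$.

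Suppose that $f$ ties $\{u,v\}$ in $F$, and write $f(x)=f_v(x(v))$. Then $f_v$ is nonconstant on $P$. By Lemma 1, there are $a_2,\dots,a_\ell\in P$ such that $a\mapsto f_v(t(a,a_2,\dots,a_\ell))$ is nonconstant on $P$. Choose $z_m\in F^m$ with $z_m(v)=a_m$. Then
$$x\mapsto f(t(x,z_2,\dots,z_\ell))$$
ties $\{u,v\}$ in $F^1$. This contradicts the connectedness of $F^1$.

By (b), (c) and Lemma 4, we have $g\in E$.

*Step 3: the support of $G_e$.* Let $G'$ be the projection of $G_e$ to $V\setminus Z_e$. By Step 2, a set $H$ tied in $G'$ is contained in $J_e(v)$ for every $v\in H$. So it has weight at most $4\delta/\rho$.

Suppose that $|G'|>K$. Proposition 1 gives $K+1$ elements of $G'$ whose support has weight at most $c(K+1)\cdot4\delta/\rho\le4\delta$. Lift them to $G_e$. Since $w(Z_e)\le\delta$, we obtain $K+1$ solutions whose support has weight at most $5\delta$. This contradicts $K=K(5)$.

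Hence $|G'|\le K$. For each $u$ in the support of $G'$, choose a nonconstant function $G'\to\{0,1\}$ that is determined by the value at $u$. Grouping the variables by this function divides the support into at most $2^K$ tied sets. Each of them lies in some $J_e(v)$. Since $g_i,g_j\in G_e$, these sets together with $Z_e$ cover $D_e(\bar g)$. ∎
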